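# Michael's Selection Theorem without Convexity for Minimal Time Projections in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

Let $S$ be a closed set, and let $F$ be a closed bounded convex set with $0\in\operatorname{int}F$. The $F$-projection $\Pi(x)$ consists of the points of $S$ that are reached from $x$ in the least time $T(x)$ with velocities in $F$. It may be multivalued and nonconvex. In finite dimensions, we prove that $\Pi$ is lower semicontinuous on a tube $\{T<r\}$ if and only if every continuous selection of $\Pi$ on a closed subset of the tube extends to the whole tube. In that case there is a continuous optimal feedback with unique forward trajectories, and every optimal segment stays optimal when prolonged backward across the tube. In particular, in every finite dimensional normed space, a closed set with lower semicontinuous metric projection is a strict sun and has a continuous nearest point map. In Banach spaces, the feedback and a selection through any given point of the graph are obtained when $\Pi$ is Hausdorff continuous with nonempty finite dimensional values. The prolongation is obtained there when $S$ is boundedly compact and $\Pi$ is lower semicontinuous.

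## 1. Introduction

Let $X$ be a real Banach space. Fix a nonempty closed target $S\subseteq X$ and a closed, convex, bounded velocity set $F\subseteq X$ with $0\in\operatorname{int}F$. The minimal time function of the system $\dot x\in F$ and the $F$-projection onto $S$ are

$$T(x)=\inf\{t\ge 0: S\cap(x+tF)\neq\emptyset\},\qquad \Pi(x)=S\cap\big(x+T(x)F\big).$$

For $0<r\le\infty$ we consider the tube $U=\{x:T(x)<r\}$ and put $\Omega=U\setminus S$. This paper is concerned with what the continuity of $\Pi$ on the tube implies when $F$ is not assumed to be smooth, strictly convex or symmetric.

The model is the unit ball of a Hilbert space. There the projection is single valued and continuous on the tube exactly when $S$ is proximally smooth with radius $r$. The segments joining points to their projections then depend continuously on the point, and each stays optimal when prolonged to length $r$; see [12, 10, 17].

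Colombo and Wolenski [11] began the extension of this theory to general $F$. They obtained a single valued continuous $\Pi$ by balancing the strict convexity of $F$ against the nonconvexity of $S$, an approach developed further in [13, 14]. If $F$ has flat faces, however, $\Pi$ can be multivalued even for a half space. For this situation [11] uses two kinds of hypotheses: a one sided continuity of the multifunction $\Pi$ (Theorem 5.12 there), and the existence of a regular selection (Proposition 5.13 there). Examples 2 and 3 of that paper separate the two. This leads to the question studied here: *if the set of optimal endpoints varies continuously, can one optimal endpoint be chosen continuously?*

General selection theory does not decide this. Michael's theorem [15] needs convex values, and a continuous multifunction whose values are plane arcs may have no continuous selection [5, Chapter 1].

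For metric projections the question has a history of its own. So does the related question whether lower semicontinuity makes $S$ a *strict sun*, which means that every optimal segment stays optimal when prolonged backward indefinitely; see [8, 9, 4]. The closest results concern a lower semicontinuous metric projection in finite dimensions.

- Tsar'kov [18], answering a question of A. L. Brown, obtained a continuous selection when the unit ball is a polytope. See also [19] for the prolongation of segments in that case.
- Alimov [1] obtained a continuous selection and the strict sun property in a special class of spaces. In [3] he obtained a selection when the values are monotone path connected.
- For an arbitrary norm, it is known that *almost* nearest points can be selected continuously, and that *some* optimal segment from each point can be prolonged [2, 18].

To our knowledge both questions have remained open for general finite dimensional norms.

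We answer both affirmatively, for every $F$ and in every finite dimension. In fact the full conclusion of Michael's theorem holds. Theorem 5.4 states that, if $\dim X<\infty$, then $\Pi$ is lower semicontinuous on the tube if and only if every continuous selection on a closed subset of the tube extends to the tube. This is also equivalent to the existence of retractions of $X$ onto $\Pi(x)$ that depend continuously on $x$.

Much of the argument works in Banach spaces. For boundedly compact $S$, lower semicontinuity implies that all optimal segments can be prolonged (Theorem 3.3). Suppose instead that $\Pi$ is Hausdorff continuous with nonempty values, each contained in a finite dimensional subspace. Then there is a continuous optimal feedback with a well posed closed loop (Theorem 4.4), and a continuous selection passes through every point of the graph (Theorem 5.3).

The proofs rest on the control interpretation of [11], because they use curved optimal trajectories. Lower semicontinuity allows one to steer toward any point of the *convex hull* of $\Pi(x)$ without losing time, so the convex selection theorem provides an optimal feedback. The difficulty is that a merely continuous feedback may have many trajectories. We overcome it by observing that $\Pi$ can only decrease along an optimal trajectory, while the dimension of its affine hull is lower semicontinuous. The affine hull is therefore constant for a short time after each instant. It suffices to make the feedback Lipschitz on the sets where this hull is constant, and this can always be done. The selection is the endpoint map of the resulting flow.

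Section 2 collects the background. Section 3 treats relaxed trajectories and prolongation. The feedback is built in Section 4, and Section 5 deals with selections having prescribed values. Section 6 contains examples and remarks.

## 2. Preliminaries

### 2.1. Background on multifunctions and differential equations

We write $\operatorname{co}$, $\operatorname{aff}$ and $\operatorname{ri}$ for convex hull, affine hull and relative interior, $d(x,A)$ for the distance to a set, and $\overline{\mathbb B}$ for the closed unit ball. A multifunction $G$ with nonempty values is *lower semicontinuous* (l.s.c.) if $d(p,G(y))\to0$ whenever $y\to x$ and $p\in G(x)$. In that case $\overline{\operatorname{co}}\,G$ is l.s.c. too. We use two theorems of Michael.

**Theorem 2.1** ([15]). *Let $G$ be an l.s.c. multifunction from a metric space into a Banach space, with nonempty closed convex values. Then every continuous selection of $G$ on a closed, possibly empty, subset extends to a continuous selection on the whole space.*

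A family $\mathcal A$ of subsets of a metric space is *equi-$LC^m$* if the following holds. For each $w\in\bigcup\mathcal A$ and each neighborhood $O$ of $w$, there is a neighborhood $O'$ of $w$ such that, for all $A\in\mathcal A$, every continuous map from a sphere of dimension at most $m$ into $A\cap O'$ is null homotopic in $A\cap O$.

**Theorem 2.2** (a case of [16, Theorem 1.2]). *Let $G$ be an l.s.c. multifunction from an open subset of $\mathbb R^m$ into a complete metric space. Suppose its values are nonempty, closed and contractible, and form an equi-$LC^m$ family. Then every continuous selection of $G$ on a relatively closed subset extends to a continuous selection on the whole domain.*

We also use three classical facts; see, e.g., [5].

- Every open cover of a metric space has a subordinate locally finite, locally Lipschitz partition of unity.
- (Peano, Schauder.) In a Banach space, $\dot w=f(t,w)$ has a local solution if, near the initial point, $f$ is continuous and has relatively compact range.
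- (Nagumo.) Let $K$ be a locally closed subset of a finite dimensional space. Let $f$ be continuous on $K$, with $d(y+hf(y),K)=o(h)$ as $h\downarrow0$ for each $y\in K$. Then from each point of $K$ there is a local forward solution of $\dot y=f(y)$ that stays in $K$.

### 2.2. The minimal time function

Let $\rho$ be the gauge of $F$, and let $\|F\|=\sup_{v\in F}\|v\|$. The function $\rho$ is sublinear and Lipschitz, and $\|z\|\le\|F\|\rho(z)$. Since $T(x)=\inf_{s\in S}\rho(s-x)$, the function $T$ is Lipschitz, vanishes exactly on $S$, and satisfies

$$T(x)\le T(y)+\rho(y-x).\tag{1}$$

We write $y\preceq x$ if equality holds in (1). We also put

$$B(x)=x+T(x)F,\qquad C(x)=\overline{\operatorname{co}}\,\Pi(x)\subseteq B(x),\qquad L(x)=\operatorname{aff}\Pi(x).$$

**Proposition 2.3.**

(a) *The relation $\preceq$ is closed and transitive.*

(b) *If $y\preceq x$, then $\Pi(y)\subseteq\Pi(x)$.*

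(c) *Let $s\in\Pi(x)$, $0\le\theta\le1$ and $y=x+\theta(s-x)$. Then $y\preceq x$, $T(y)=(1-\theta)T(x)$ and $s\in\Pi(y)$.*

**Proof.** (a) Closedness follows from continuity. If $z\preceq y\preceq x$, then $\rho(z-x)\le\rho(z-y)+\rho(y-x)=T(x)-T(z)$, and (1) gives equality.

(b) For $s\in\Pi(y)$ we have $\rho(s-x)\le T(y)+\rho(y-x)=T(x)$.

(c) We have $T(y)\le\rho(s-y)=(1-\theta)T(x)$, while (1) reads $T(x)\le T(y)+\theta T(x)$. Both must be equalities. □

On $S$ we have $\Pi(x)=\{x\}$, and in general

$$\|s-x\|\le\|F\|\,T(x)\qquad\text{for } s\in\Pi(x).\tag{2}$$

So if $\Pi$ has nonempty values and is l.s.c. on $\Omega$, it is l.s.c. on $U$. Likewise, a continuous selection on $\Omega$ extends continuously to $U$ by the identity on $S$.

The set $S$ is *boundedly compact* if its closed bounded subsets are compact, as always happens when $\dim X<\infty$. Then $\Pi$ is upper semicontinuous with nonempty compact values, and lower semicontinuity is equivalent to continuity in the Hausdorff distance.

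## 3. Relaxed trajectories and prolongation

In this section **$\Pi$ has nonempty values and is l.s.c. on $\Omega$.** For $x\in\Omega$ and $0<h<1$ put

$$A(x)=\operatorname{aff}\big(\{x\}\cup\Pi(x)\big),\qquad R_h(x)=\{y\in A(x): y\preceq x,\ T(y)=(1-h)T(x)\}.$$

The first lemma is a form of the chattering argument from the relaxation theory of differential inclusions.

**Lemma 3.1.** *If $x\in\Omega$ and $c\in C(x)$, then*
$$d\big(x+h(c-x),R_h(x)\big)=o(h)\qquad\text{as } h\downarrow0.$$
*In particular $T(x+h(c-x))=(1-h)T(x)+o(h)$, and $\rho(c-x)=T(x)$.*

**Proof.** Replacing $c$ by $c'$ changes the distance by at most $h\|c-c'\|$. We may thus assume that $c=\sum_{i=1}^m\lambda_is_i$ is a convex combination of points $s_i\in\Pi(x)$.

Let $\theta_i=1-(1-h)^{\lambda_i}=\lambda_ih+o(h)$. Starting from $z_0=x$, define
$$z_i=z_{i-1}+\theta_i(s_i^h-z_{i-1}),$$
where $s_i^h\in\Pi(z_{i-1})$ satisfies $\|s_i^h-s_i\|\le d(s_i,\Pi(z_{i-1}))+h$.

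By Proposition 2.3 and induction, $z_i\preceq x$ and $s_i^h\in\Pi(x)$, so $z_i\in A(x)$. Also $T(z_m)=\prod_i(1-\theta_i)\,T(x)=(1-h)T(x)$. Hence $z_m\in R_h(x)$.

Since $z_i=x+O(h)$, lower semicontinuity at $x$ gives $s_i^h\to s_i$. Therefore
$$z_m=x+h\sum_i\lambda_i(s_i-x)+o(h)=x+h(c-x)+o(h).$$

The last two assertions follow because $T$ and $\rho$ are Lipschitz, and $\rho(y-x)=hT(x)$ for $y\in R_h(x)$. □

**Proposition 3.2.** *Let $y:[a,b]\to\Omega$ be of class $\mathcal C^1$, with $\dot y(t)\in C(y(t))-y(t)$ for all $t$. Then*
$$T(y(t))=e^{a-t}\,T(y(a))\quad\text{and}\quad y(t)\preceq y(a)\qquad\text{for all } t\in[a,b].$$

**Proof.** By Lemma 3.1, the Lipschitz function $t\mapsto T(y(t))$ has right derivative $-T(y(t))$ at every $t<b$. This gives the first formula.

Since $C(y)\subseteq B(y)$, we have $\rho(\dot y)\le T(y)$. By sublinearity,
$$\rho\big(y(t)-y(a)\big)\le\int_a^tT(y(\tau))\,d\tau=T(y(a))-T(y(t)).$$
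Together with (1), this gives $y(t)\preceq y(a)$. □

We can now prolong optimal segments. For single valued projections, the use of Peano's theorem or of a fixed point theorem for this purpose is classical [12, 20]. The additional ingredient here is a relaxed feedback that aims at the given endpoint wherever that endpoint is optimal.

**Theorem 3.3.** *Suppose $S$ is boundedly compact and $\Pi$ is l.s.c. on $\Omega$. Let $x\in\Omega$ and $s\in\Pi(x)$. Then*
$$s\in\Pi\big(s+\lambda(x-s)\big)\qquad\text{whenever }0\le\lambda<r/T(x).$$
*In particular, if $r=\infty$, then $S$ is a strict sun.*

**Proof.** The set
$$N_s=\{y\in\Omega:s\in\Pi(y)\}=\{y\in\Omega:\rho(s-y)=T(y)\}\tag{3}$$
is closed in $\Omega$. By Theorem 2.1 there is a continuous selection $c$ of $C$ on $\Omega$ with $c=s$ on $N_s$.

Near $x$, the values of $c$ lie in the closed convex hull of a compact part of $S$, and this hull is compact. Hence $\dot w=-e^{-t}c(e^tw)$, $w(0)=x$, has a local solution. Then $z(t)=e^tw(t)$ solves
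$$\dot z=z-c(z),\qquad z(0)=x,$$
in $\Omega$ on some interval $[0,\tau]$ with $\tau>0$.

Proposition 3.2 applies to $z$ with time reversed, and gives $x\preceq z(t)$. By Proposition 2.3(b), $z(t)\in N_s$. Thus $c(z(t))=s$, and so $z(t)=s+e^t(x-s)$. We have shown that every point of $N_s$ can be moved slightly away from $s$, along its ray, without leaving $N_s$.

The set of $\lambda\ge0$ with $s\in\Pi(s+\lambda(x-s))$ is closed, and by Proposition 2.3(c) it is an interval containing $[0,1]$. On it, $T(s+\lambda(x-s))=\lambda T(x)$. If its right endpoint were less than $r/T(x)$, the corresponding point would lie in $N_s$ and could be moved further, a contradiction. □

## 4. A well posed optimal feedback

In this section and in Sections 5.1 and 5.2 we assume:

**(H)** *$\Pi$ has nonempty values and is Hausdorff continuous on $\Omega$, and $\dim L(x)<\infty$ for each $x\in\Omega$.*

The dimensions need not be bounded. If $\dim X<\infty$, then (H) just says that $\Pi$ is l.s.c. on $\Omega$. By Lemma 3.1, $C(x)$ lies in the boundary of $B(x)$. So the last requirement in (H) follows from the others whenever the boundary of $F$ contains no infinite dimensional convex set.

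Under (H), each $C(x)$ is compact and has affine hull $L(x)$. Moreover,

$$x\mapsto\dim L(x)\ \text{ is lower semicontinuous on }\Omega,\tag{4}$$

because affine independence of finitely many points survives small perturbations.

### 4.1. The closed loop equation

For a continuous selection $c$ of $C$ on $\Omega$, consider the equation

$$\dot y=c(y)-y,\qquad y(0)=x\in\Omega.\tag{5}$$

Solutions are understood to take values in $\Omega$ and to be defined forward in time.

**Proposition 4.1.**

(a) *Problem (5) has a solution on $[0,\infty)$, and every local solution extends to one. Each such solution satisfies $y(t)\preceq x$, $T(y(t))=e^{-t}T(x)$ and, for $t>0$,*
$$y(t)=e^{-t}x+(1-e^{-t})\bar c(t),\qquad \bar c(t)\in C(x),\qquad\lim_{t\downarrow0}\bar c(t)=c(x).\tag{6}$$
*It converges to a point $y(\infty)\in\Pi(x)$, and*
$$\|y(\infty)-y(t)\|\le\|F\|\,e^{-t}\,T(x).\tag{7}$$

(b) *Let $x_j\to x$ in $\Omega$, and let continuous selections $c_j$ of $C$ converge uniformly to $c$. Let $y_j$ solve (5) on $[0,\infty)$ with data $(c_j,x_j)$. Then a subsequence of $(y_j)$ converges uniformly on $[0,\infty]$ to a solution with data $(c,x)$.*

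**Proof.** (a) The set $K=\{y\in A(x)\cap\Omega:y\preceq x\}$ is locally closed in the finite dimensional affine space $A(x)$. For $y\in K$, Proposition 2.3 gives $A(y)\subseteq A(x)$ and $R_h(y)\subseteq K$. So $c(y)-y$ is parallel to $A(x)$, and by Lemma 3.1 it is tangent to $K$. Nagumo's theorem yields a local solution.

Proposition 3.2 applies to any solution. It gives $y(t)\preceq x$ and $T(y(t))=e^{-t}T(x)$, and hence
$$\|\dot y(t)\|\le\|F\|e^{-t}T(x).$$
A solution on a bounded interval $[0,b)$ therefore has a limit in $\Omega$, from which it can be continued. So maximal solutions are global. The same bound gives the existence of $y(\infty)$ and (7). Since $y(\infty)\preceq x$ and $T(y(\infty))=0$, we have $y(\infty)\in\Pi(x)$.

Finally,
$$y(t)=e^{-t}x+\int_0^te^{\tau-t}c(y(\tau))\,d\tau,\tag{8}$$
and $c(y(\tau))\in C(y(\tau))\subseteq C(x)$. This proves (6).

(b) By (6), $y_j(t)\in\operatorname{co}(\{x_j\}\cup C(x_j))$. By Hausdorff continuity, the distance from $y_j(t)$ to the compact set $\operatorname{co}(\{x\}\cup C(x))$ tends to $0$. Thus $\{y_j(t)\}_j$ is relatively compact for each $t$.

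The $y_j$ are equi-Lipschitz, so a subsequence converges locally uniformly to some $y$. By (7) the convergence is uniform on $[0,\infty]$. Since $T(y(t))=e^{-t}T(x)$, the limit stays in $\Omega$ for finite $t$. We may then pass to the limit in (8) by dominated convergence. □

### 4.2. Tame selections

**Definition 4.2.** A continuous selection $c$ of $C$ on $\Omega$ is *tame at* $y\in\Omega$ if $y$ has a neighborhood $V$ such that $c$ is Lipschitz on $\{z\in V:L(z)=L(y)\}$. It is *tame* if it is tame at every point of $\Omega$.

**Proposition 4.3.** *Every continuous selection of $C$ on $\Omega$ is a uniform limit of tame ones.*

**Proof.** Let $c_{-1}$ be a continuous selection and let $\eta>0$. Put $D_{-1}=\emptyset$ and, for $k\ge0$,
$$D_k=\{y\in\Omega:\dim L(y)\le k\},\qquad \Sigma_k=D_k\setminus D_{k-1},$$
$$e_k(y)=\min\{2^{-k-1}\eta,\ d(y,D_{k-1})\},$$
with the convention $d(y,\emptyset)=\infty$. By (4), each $D_k$ is closed in $\Omega$. So $e_k$ is continuous and, within $\Omega$, vanishes exactly on $D_{k-1}$.

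We construct inductively continuous selections $c_k$ of $C$ such that
$$\|c_k(y)-c_{k-1}(y)\|\le e_k(y)\ \text{ on }\Omega,\qquad c_k\text{ is tame at each point of }\Sigma_k.\tag{9}$$

*Step 1: a local selection.* Fix $y\in\Sigma_k$. Choose affinely independent points $a_0,\dots,a_k\in C(y)$, each at distance less than $e_k(y)$ from $c_{k-1}(y)$. Let $p$ be their barycenter. Choose a continuous linear map $\Lambda:X\to\mathbb R^k$ for which $\Lambda a_0,\dots,\Lambda a_k$ are affinely independent. By Theorem 2.1 there are continuous selections $a_i(\cdot)$ of $C$ with $a_i(y)=a_i$.

For all $z$ in a small open neighborhood $V_y\subseteq\Omega\setminus D_{k-1}$ of $y$, the following hold:

- the points $\Lambda a_i(z)$ are affinely independent;
- the barycentric coordinates $\beta_i(z)$ of $\Lambda p$ with respect to them are positive and continuous in $z$;
- $\|a_i(z)-c_{k-1}(z)\|<e_k(z)$ for each $i$.

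Then $q_y(z)=\sum_i\beta_i(z)a_i(z)$ is a continuous selection of $C$ on $V_y$, and $\|q_y-c_{k-1}\|<e_k$ there.

If $z\in V_y\cap\Sigma_k$, the points $a_i(z)$ form an affine basis of $L(z)$, and $\Lambda$ is injective on $L(z)$. So $q_y(z)$ is the only point of $L(z)$ that $\Lambda$ sends to $\Lambda p$. Consequently,
$$q_y(z)=q_y(z')\qquad\text{if } z,z'\in V_y\cap\Sigma_k\text{ and }L(z)=L(z').\tag{10}$$

*Step 2: patching.* The sets $V_y$, $y\in\Sigma_k$, together with $\Omega\setminus D_k$, form an open cover of $\Omega\setminus D_{k-1}$. Let $\{\alpha_y\}\cup\{\alpha_*\}$ be a locally finite, locally Lipschitz partition of unity on $\Omega\setminus D_{k-1}$, with supports in the respective members of the cover. Define
$$c_k=\alpha_*c_{k-1}+\sum_y\alpha_yq_y\ \text{ on }\Omega\setminus D_{k-1},\qquad c_k=c_{k-1}\ \text{ on }D_{k-1}.$$
This is a selection of $C$ satisfying the inequality in (9). It is continuous off $D_{k-1}$, and that inequality gives continuity at the points of $D_{k-1}$.

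Let $z_0\in\Sigma_k$. Only finitely many supports contain $z_0$, and that of $\alpha_*$ is not among them. Take a neighborhood $V$ of $z_0$ that meets no other support, lies in the corresponding sets $V_y$, and on which the corresponding $\alpha_y$ are Lipschitz. By (10),
$$c_k(z)=\sum_y\alpha_y(z)\,q_y(z_0)\qquad\text{for }z\in V\text{ with }L(z)=L(z_0),$$
where the sum runs over these finitely many indices. The right side is Lipschitz in $z$. This proves (9).

*Step 3: the limit.* By (9), the $c_k$ converge uniformly to a continuous selection $c$ with $\|c-c_{-1}\|\le\eta$. For $j>k$ the function $e_j$ vanishes on $D_k$, so $c=c_k$ on $D_k$. Tameness at a point of $\Sigma_k$ involves only the values on $\Sigma_k$, and the sets $\Sigma_k$ cover $\Omega$. Hence $c$ is tame. □

### 4.3. The feedback and its endpoint map

**Theorem 4.4.** *Assume* (H), *and let $c$ be a tame selection of $C$. Then* (5) *has a unique solution $y_x$ for each $x\in\Omega$. The map*
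$$\varphi_c(x)=y_x(\infty)\ \ (x\in\Omega),\qquad\varphi_c(x)=x\ \ (x\in S)$$
*is a continuous selection of $\Pi$ on $U$.*

*Moreover, $v(x)=(c(x)-x)/T(x)$ is a continuous map from $\Omega$ into $F$. For each $x\in\Omega$, the problem $\dot\xi=v(\xi)$, $\xi(0)=x$, has a unique forward solution. This solution reaches $S$ at time exactly $T(x)$ and, stopped at that time, depends continuously on $x$.*

**Proof.** Suppose two solutions of (5) agree on $[0,t_0]$, and let $z$ be their value at $t_0$. For either solution $y$ and $t\ge t_0$, Proposition 3.2 gives $y(t)\preceq z$. Hence $L(y(t))\subseteq L(z)$. On the other hand, (4) gives $\dim L(y(t))\ge\dim L(z)$ for $t$ near $t_0$. Therefore
$$L(y(t))=L(z)\qquad\text{on some interval }[t_0,t_0+\delta].$$
For small $\delta$, both solutions thus stay in a set on which $c$ is Lipschitz. By Gronwall's lemma they agree on $[t_0,t_0+\delta]$. Uniqueness follows.

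Uniqueness and Proposition 4.1(b) show that $y_{x_j}\to y_x$ uniformly on $[0,\infty]$ whenever $x_j\to x$ in $\Omega$. So $\varphi_c$ is continuous on $\Omega$, and by (2) on $U$. It is a selection by Proposition 4.1(a).

Since $c(x)\in B(x)$, we have $v(x)\in F$. The fields $v(y)$ and $c(y)-y$ differ by the positive continuous factor $T(y)$, so their solutions correspond through a change of time. Explicitly,
$$\xi\big((1-e^{-t})T(x)\big)=y_x(t).$$
The remaining assertions follow. □

**Corollary 4.5.** *Under* (H), *$S$ is a strong deformation retract of $U$, and $S\cap(x+tF)$ is contractible whenever $T(x)\le t<r$. In particular, $\Pi(x)$ is contractible for each $x\in U$.*

**Proof.** By Proposition 4.3 and Theorem 4.4, there is a continuous selection $\varphi$ of $\Pi$ on $U$. The deformation is $(x,\theta)\mapsto x+\theta(\varphi(x)-x)$.

For $p\in S\cap(x+tF)$ and $0\le\theta\le1$, put $w=p+\theta(x-p)$. Then $T(w)\le\theta t$ and $\rho(w-x)\le(1-\theta)t$. So $\varphi(w)\in S\cap(x+tF)$. The homotopy $(p,\theta)\mapsto\varphi(w)$ joins the identity to the constant $\varphi(x)$. □

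**Corollary 4.6.** *Let $X$ be Euclidean $\mathbb R^n$, and suppose $\Pi$ is Lipschitz of rank $k$ on $\Omega$ for the Hausdorff distance. Put $M=\max\{1,nk\}$. Then in Theorem 4.4 one can take $v$ locally Lipschitz and $\varphi_c$ locally Hölder continuous on $\Omega$ with exponent $1/M$.*

**Proof.** Let $c(x)$ be the Steiner point of $C(x)$. This selection is Lipschitz of rank $M$ [6, §9.4], hence tame, and $v$ is locally Lipschitz. By (8), Gronwall's lemma and (7),
$$\|\varphi_c(x)-\varphi_c(x')\|\le e^{(M-1)t}\|x-x'\|+\|F\|e^{-t}\big(T(x)+T(x')\big)$$
for every $t\ge0$. For $0<\|x-x'\|\le1$, choose $t$ with $e^{-Mt}=\|x-x'\|$. □

## 5. Selections with prescribed values

We now control where the selection goes. Selections can be combined by the following rule, which is a consequence of Proposition 2.3. If $\psi,\chi$ are continuous selections of $\Pi$ on $U$ and $\lambda:U\to[0,1]$ is continuous, then

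$$x\mapsto\psi\big(x+\lambda(x)(\chi(x)-x)\big)\tag{11}$$

is a continuous selection too. It equals $\psi$ where $\lambda=0$ and $\chi$ where $\lambda=1$.

### 5.1. Inner points

For $x\in\Omega$ let $E(x)=B(x)\cap L(x)$. This convex set contains $C(x)$ and has affine hull $L(x)$. We call $s\in\Pi(x)$ *inner at $x$* if $s\in\operatorname{ri}E(x)$.

**Lemma 5.1.** *Assume* (H).

(a) *For $x\in\Omega$, the points that are inner at $x$ are dense in $\Pi(x)$.*

(b) *Suppose $s$ is inner at every point of a compact set $K\subseteq\Omega$, and let $\varepsilon>0$. Then $\Pi$ has a continuous selection $\chi$ on $U$ with $\|\chi-s\|<\varepsilon$ on $K$.*

**Proof.** For any solution of (5), formula (6) gives $B(y(t))=e^{-t}B(x)+(1-e^{-t})\bar c(t)$. Since $\bar c(t)\in L(x)$, it follows that
$$B(y(t))\cap L(x)=e^{-t}E(x)+(1-e^{-t})\bar c(t).\tag{12}$$

(a) By Theorem 2.1, choose $c$ with $c(x)\in\operatorname{ri}C(x)\subseteq\operatorname{ri}E(x)$, and let $y$ solve (5). For small $t>0$ we have $\bar c(t)\in\operatorname{ri}E(x)$, so the set (12) lies in $\operatorname{ri}E(x)$. Now $\Pi(y(t))$ is contained both in that set and in $\Pi(x)$. Hence all its points are inner at $x$. Letting $t\downarrow0$ and using lower semicontinuity proves (a).

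(b) Let $c$ be a continuous selection of $C$ that equals $s$ on the set $N_s$ of (3). We claim that if $s$ is inner at $x$, then $s+e^{-t}(x-s)$ is the only solution of (5).

Let $y$ be any solution. Since $\bar c$ is bounded, $s+(e^t-1)(s-\bar c(t))\in E(x)$ for small $t$. By (12), this says that $s\in B(y(t))$, so $y(t)\in N_s$. Thus $\dot y=s-y$ for small $t$.

Next, $s$ is inner at each point $z=s+\mu(x-s)$ with $0<\mu\le1$. Indeed, $B(z)=s+\mu(B(x)-s)$ and $s\in L(z)\subseteq L(x)$. So the preceding argument can be restarted at any such point, and $y$ never leaves the segment. This proves the claim.

By Proposition 4.3, take tame selections $c_j\to c$ uniformly. If $x_j\in K$ and $x_j\to x$, then Proposition 4.1(b) and the claim give $\varphi_{c_j}(x_j)\to s$. The same holds along any subsequence. As $K$ is compact, $\varphi_{c_j}\to s$ uniformly on $K$. □

### 5.2. Selections through a given point

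**Lemma 5.2.** *Assume* (H). *Let $x_0\in U$, $s_0\in\Pi(x_0)$ and $\varepsilon>0$. Then there are a continuous selection $\psi$ of $\Pi$ on $U$ and $\delta>0$ such that $[x_0,s_0]+\delta\overline{\mathbb B}\subseteq U$ and*
$$\|\psi(y)-s_0\|<\varepsilon\qquad\text{for all }y\in[x_0,s_0]+\delta\overline{\mathbb B}.$$

**Proof.** By continuity and compactness, it is enough to obtain the inequality on the segment itself. Put $x_\theta=x_0+\theta(s_0-x_0)$ for $0\le\theta\le1$. By Proposition 2.3, the sets $\Pi(x_\theta)$ contain $s_0$ and decrease as $\theta$ increases.

We use induction on $\dim L(x_0)$. If it is $0$, then $\Pi(x_\theta)=\{s_0\}$ for all $\theta$, and any selection given by Theorem 4.4 will do.

Suppose $\dim L(x_0)>0$. The set $\{\theta:L(x_\theta)=L(x_0)\}$ is an interval that contains $0$ but not $1$. By (4) it is open in $[0,1]$, so it has the form $[0,\theta^*)$.

Apply the induction hypothesis to $x_{\theta^*}$ and $s_0$. We get a continuous selection $\psi_0$ and an open convex set $W$, with $[x_{\theta^*},s_0]\subseteq W\subseteq U$, on which $\|\psi_0-s_0\|<\varepsilon$. Choose $\theta'\in[0,\theta^*)$ and $\gamma>0$ such that the point $x'=x_{\theta'}$ satisfies $x'+2\gamma\overline{\mathbb B}\subseteq W$.

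By Lemma 5.1(a), some point $s$ with $\|s-s_0\|<\gamma$ is inner at $x'$. For $\theta\le\theta'$ we have $B(x')\subseteq B(x_\theta)$ and $L(x')=L(x_\theta)$. So $s$ is inner at every point of $[x_0,x']$. Lemma 5.1(b) then gives a continuous selection $\chi$ with $\|\chi-s_0\|<2\gamma$ on $[x_0,x']$.

Following (11), define
$$\psi(y)=\psi_0\big(y+\lambda(y)(\chi(y)-y)\big),\qquad\lambda(y)=1-\frac{T(x')}{\max\{T(y),T(x')\}}.$$
If $y\in[x',s_0]$, then $\lambda(y)=0$ and $y\in W$. If $y\in[x_0,x']$, then $y+\lambda(y)(s_0-y)=x'$, so the argument of $\psi_0$ is within $2\gamma$ of $x'$. In both cases that argument lies in $W$, and hence $\|\psi(y)-s_0\|<\varepsilon$. □

**Theorem 5.3.** *Assume* (H). *For every $x_0\in U$ and $s_0\in\Pi(x_0)$ there is a continuous selection $\varphi$ of $\Pi$ on $U$ with $\varphi(x_0)=s_0$.*

**Proof.** Put $\delta_0=1$. By Lemma 5.2, choose successively, for $j\ge1$, continuous selections $\psi_j$ and numbers $0<\delta_j\le\delta_{j-1}/2$ such that
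$$\|\psi_j-s_0\|<\delta_{j-1}\quad\text{on}\quad W_j=[x_0,s_0]+\delta_j\overline{\mathbb B}\subseteq U.$$

Set $\varphi(x_0)=s_0$, and $\varphi(x)=\psi_1(x)$ if $\|x-x_0\|\ge\delta_2$. On the shell $\delta_{j+2}\le\|x-x_0\|\le\delta_{j+1}$, where $j\ge1$, set
$$\varphi(x)=\psi_j\big(x+\lambda_j(x)(\psi_{j+1}(x)-x)\big),\qquad\lambda_j(x)=\frac{\delta_{j+1}-\|x-x_0\|}{\delta_{j+1}-\delta_{j+2}}.$$
By (11), this equals $\psi_j$ on the outer sphere and $\psi_{j+1}$ on the inner one. So $\varphi$ is a well defined selection, continuous off $x_0$.

A point $x$ of the $j$-th shell lies in $W_{j+1}$. Hence both $x$ and $\psi_{j+1}(x)$ lie in the convex set $W_j$, and $\|\varphi(x)-s_0\|<\delta_{j-1}$. This gives continuity at $x_0$. □

### 5.3. The finite dimensional case

**Theorem 5.4.** *Let $\dim X<\infty$, let $S\subseteq X$ be nonempty and closed, and let $F$ be compact and convex with $0\in\operatorname{int}F$. Let $0<r\le\infty$ and $U=\{T<r\}$. The following are equivalent.*

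(a) *$\Pi$ is lower semicontinuous on $U$.*

(b) *For each $x\in U$ and $s\in\Pi(x)$, some continuous selection of $\Pi$ on $U$ takes the value $s$ at $x$.*

(c) *Every continuous selection of $\Pi$ on a relatively closed subset of $U$ extends to a continuous selection on $U$.*

(d) *There is a continuous map $P:U\times X\to X$ such that $P(x,\cdot)$ is a retraction of $X$ onto $\Pi(x)$ for each $x\in U$.*

*If these hold, there is a continuous optimal feedback on $U\setminus S$ with unique forward trajectories. Moreover, $s\in\Pi(s+\lambda(x-s))$ whenever $x\in U$, $s\in\Pi(x)$, $\lambda\ge0$ and $\lambda T(x)<r$.*

**Proof.** (d)⇒(c). Extend the given selection by Tietze's theorem to a continuous map $g:U\to X$, and take $x\mapsto P(x,g(x))$.

The implications (c)⇒(b) and (b)⇒(a) are immediate.

(a)⇒(d). Here (H) holds. Consider the multifunction
$$G(x,p)=\{x\}\times\Pi(x)$$
from $U\times X$ into $X\times X$. It is l.s.c. with nonempty compact values, and these are contractible by Corollary 4.5.

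We check that the values form an equi-$LC^m$ family for every $m$. Fix $x_0\in U$, $s_0\in\Pi(x_0)$ and $\varepsilon>0$. Take $\psi$ and $\delta\le\varepsilon$ from Lemma 5.2. For $\|x-x_0\|\le\delta$, consider
$$H(p,\theta)=\psi\big(p+\theta(x-p)\big),\qquad p\in\Pi(x)\cap(s_0+\delta\overline{\mathbb B}),\quad 0\le\theta\le1.$$
The argument of $\psi$ lies in $[x_0,s_0]+\delta\overline{\mathbb B}$ and is $\preceq x$. So $H$ takes values in $\Pi(x)\cap(s_0+\varepsilon\overline{\mathbb B})$. Also $H(p,0)=p$ and $H(p,1)=\psi(x)$. Thus $\Pi(x)\cap(s_0+\delta\overline{\mathbb B})$ contracts to a point within $\Pi(x)\cap(s_0+\varepsilon\overline{\mathbb B})$, as required.

The graph of $\Pi$ over $U$ is closed in $U\times X$, and the identity is a continuous selection of $G$ on it. By Theorem 2.2 this selection extends to $U\times X$. The second component of the extension is the desired map $P$.

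The last assertions follow from Proposition 4.3 and Theorems 4.4 and 3.3. □

Taking $r=\infty$ and for $F$ the unit ball, we obtain the answer to the questions of the Introduction.

**Corollary 5.5.** *Let $S$ be a nonempty closed subset of a finite dimensional normed or asymmetrically normed space, and suppose its metric projection is lower semicontinuous. Then $S$ is a strict sun, and each set of nearest points is a retract of the space. The metric projection has a continuous selection through every point of its graph.*

## 6. Examples

1) Continuous $F$-projections with nonconvex values arise naturally from single valued ones. Let $S_0,F_0\subseteq\mathbb R^n$, with gauge $\rho_0$, minimal time function $T_0$ and projection $\Pi_0$. Suppose $\Pi_0$ is single valued, hence continuous, on $\{T_0<r\}$. In $\mathbb R^{n+1}$ take
$$S=S_0\times\{0\},\qquad F=F_0\times[-1,1].$$
Then $T(x,z)=\max\{T_0(x),|z|\}$ and, with $t=T(x,z)$,
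$$\Pi(x,z)=\big(S_0\cap(x+tF_0)\big)\times\{0\}.$$
We show that $\Pi$ is l.s.c. wherever $t<r$. If $t=T_0(x)$, the value is a singleton and upper semicontinuity suffices.

Suppose $t>T_0(x)$. Let $p\in S_0\cap(x+tF_0)$ and $w=p+\theta(x-p)$ with $0<\theta<1$. Then $T_0(w)\le\theta\rho_0(p-x)\le\theta t$. If $T_0(w)=\theta t$, Theorem 3.3 would give $T_0(x)=t$. So $T_0(w)<\theta t$, and $q=\Pi_0(w)$ satisfies $\rho_0(q-x)<t$. Hence $(q,0)\in\Pi(x',z')$ for all $(x',z')$ near $(x,z)$. Since $q\to p$ as $\theta\downarrow0$, lower semicontinuity follows.

For instance, if $S_0$ is the Euclidean unit sphere, $F_0$ the unit ball and $r=1$, the values of $\Pi$ are spherical caps.

2) Some restriction on $c$ is needed in Theorem 4.4, even for a half plane. Let $S=\{x_2\ge0\}\subseteq\mathbb R^2$ and $F=[-1,1]^2$. On $\{x_2<0\}$, the map
$$c(x)=\Big(x_1+|x_2|\min\{1,\sqrt{|x_1|}\},\ 0\Big)$$
is a continuous selection of $C$. Its feedback is $v(x)=(\min\{1,\sqrt{|x_1|}\},1)$. This has infinitely many trajectories from $(0,-1)$, all of them optimal.

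Nor can one simply use a Lipschitz selection in place of a tame one. A single valued $F$-projection in $\mathbb R^3$ need not be Lipschitz [7, §6].

3) In Theorem 3.3, lower semicontinuity cannot be replaced by the existence of one continuous selection. Let $S$ be the union of the coordinate axes in $\mathbb R^2$, and let $F=[-1,1]^2$. Then $T(x)=\min\{|x_1|,|x_2|\}$, and
$$x\mapsto\big(x_1-T(x)\operatorname{sgn}x_1,\ x_2-T(x)\operatorname{sgn}x_2\big)$$
is a continuous selection of $\Pi$. However, $(0,1)\in\Pi(1,1)$, while $(0,1)\notin\Pi(\lambda,1)$ for every $\lambda>1$.

4) Two questions are left open. We do not know whether the finite dimensionality of the values can be dropped from (H), for instance for boundedly compact $S$. We also do not know whether the selection in Corollary 4.6 can be taken locally Lipschitz.
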